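# Dynamic Discretization Discovery for Continuous Time Inventory Routing with Out-and-Back Routes: A Short Proof of a Corrected Exactness Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic discretization discovery (DDD) solves a continuous time problem through relaxations on successively finer time grids. Lagos, Boland and Savelsbergh give a DDD algorithm for the Continuous Time Inventory Routing Problem with Out-and-Back Routes (CIRP-OB). Their main theorem states that, on a feasible instance with rational data, the algorithm finds an optimal solution for a suitable tolerance. We give a short, self-contained proof of this conclusion for every feasible instance with rational travel times, after amending one refinement step. The same proof covers the original algorithm on all such instances except degenerate ones, in which a schedule costing no more than the optimum fails only because two visits touch. Some exception is unavoidable. On a feasible instance with three customers, the original algorithm, run without its optional strengthening inequalities, returns no solution for any tolerance.

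## 1 Introduction

Many planning problems ask when activities should take place, with time allowed to vary continuously. A time-indexed integer program approximates such a problem, and a good approximation tends to be very large. Dynamic discretization discovery (DDD), due to Boland et al. (2017), works instead with a relaxation on a few time points and adds points where the current solution is unrealistic. It is usually exact because the relaxation eventually coincides with the problem.

That argument is not available for inventory routing. Lagos et al. (2022) study the case in which each trip serves one customer, the CIRP-OB. Their relaxation enlarges each customer's storage by the consumption over one grid interval, and this surplus is positive on every grid. Their main result, Theorem 3, nevertheless asserts that for every feasible instance with rational data there is a tolerance $\epsilon>0$ for which their algorithm finds an optimal solution. The proof takes a limit of discrete optima, shows that the limit must be irrational, and derives a contradiction. It also uses the theorem of Lagos et al. (2020) that a rational optimal solution exists.

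Our proof needs neither ingredient. There are finitely many ways to assign visits to vehicles. For each of them, the least extra storage that makes it feasible is the value of a linear program. A surplus smaller than every positive value is therefore of no use.

The assertion also needs a correction. Removing the surplus can push two separate visits to the same instant, which the problem forbids. We therefore do not prove the assertion verbatim. Instead, we

- prove its conclusion for every feasible instance with rational travel times, when the step that separates visits acts on short time windows and has its own tolerance (Theorem 1(a));
- prove it for the original algorithm on every such instance that is not degenerate (Theorem 1(b)); and
- show that the verbatim assertion is false for the lower bound model without optional inequalities, which is the model used in its proof (Proposition 3).

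Section 2 reviews earlier work, and Section 3 defines the problem. Sections 4 and 5 present the two models used by the algorithm. Section 6 proves exactness, Section 7 gives the counterexample, and Section 8 concludes.

## 2 Literature Review

The closest work is Lagos et al. (2022), which builds on Lagos et al. (2020). We follow the numbering of its manuscript version. The models and the original algorithm below are theirs. Our Lemma 1 reproves their Theorem 1 and Proposition 19 by the rounding map of Boland et al. (2017), and our Proposition 1 is a shorter form of their Proposition 20. Their Theorem 2 already fixes the vehicle itineraries and considers the resulting polytope. The main simplification here is to minimize the storage surplus over such polytopes directly.

Lemma 3 is a standard kind of finiteness argument, in the spirit of the convergence result of Wang and Regan (2009) for time window discretization. Van Dyk and Koenemann (2023) tighten the relaxation of node storage limits in DDD, mainly in discrete time. The cycles in Appendix A resemble the too-long paths used in service network design (see Helber et al. 2026). We know of no other proof of the exactness theorem and no earlier report of the exception.

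## 3 The Continuous Time Inventory Routing Problem with Out-and-Back Routes

A depot, indexed by $0$, serves a finite set $N$ of customers during $[0,H]$ with $m$ vehicles of capacity $Q$. Customer $i$ has storage capacity $C_i>0$, usage rate $u_i>0$ and initial inventory $I_i^0\in[0,C_i]$. Travel between the depot and $i$ takes time $\tau_i>0$ and costs $c_i>0$ in each direction.

A *visit* to $i$ occupies an interval $[v,w]$, possibly a single instant. During it the vehicle makes finitely many instantaneous deliveries, totalling at most $Q$. The corresponding trip lasts from $v-\tau_i$ to $w+\tau_i$. A *plan* assigns visits to vehicles so that

- the trips of each vehicle follow one another within $[0,H]$;
- the inventory of each customer $i$ always lies in $[0,C_i]$; and
- no two visits to the same customer have an instant in common.

The *visit vector* $n=(n_i)$ counts the visits to each customer, and its cost is $\sum_i 2c_in_i$. Since $n_i\le mH/(2\tau_i)$, a feasible instance has an optimal plan, whose cost we denote by OPT. The *gap* of a plan is the least time from the end of a visit to the start of the next visit to the same customer. It is positive, and infinite if no customer is visited twice.

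## 4 Lower Bound Model (LBM)

A *discretization* gives each location $i\in N\cup\{0\}$ a finite set $T_i\subset[0,H]$ containing $0$ and $H$. Let $\lfloor s\rfloor_i$ be the largest point of $T_i$ not exceeding $s$. Let $t^+$ be the successor of $t$ in $T_i$, with $H^+=H$.

The network has nodes $(i,t)$ for $t\in T_i$ and waiting arcs $(i,t)\to(i,t^+)$ for $t<H$. For each customer $i$, it also has the travel arcs

$$(0,t)\to(i,\lfloor t+\tau_i\rfloor_i),\qquad (i,t)\to(0,\lfloor t+\tau_i\rfloor_0),\qquad\text{for } t+\tau_i\le H .$$

The vehicles form an integer flow of value $m$ from $(0,0)$ to $(0,H)$. Product leaves the depot, moves along arcs into customer nodes in amounts of at most $Q$ per vehicle, and is delivered at those nodes.

Let $Y_i(t)$ be the amount delivered to $i$ up to and including $t$, and let $z_i(t)=I_i^0+Y_i(t)-u_it$. The model requires

$$u_i(t^+-t)\le z_i(t)\le C_i+u_i(t^+-t),$$

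or equivalently

$$0\le I_i^0+Y_i(t)-u_it^+\le C_i,\qquad i\in N,\ t\in T_i. \tag{1}$$

The LBM minimizes $\sum_i2c_in_i$, where $n_i$ is the vehicle flow from the depot to $i$.

Several vehicles may be at a customer together, unless a *window constraint* prevents it. Fix $\delta>0$, and let $W_t$ be either $\{t\}$ or $[t,t+\delta)$. The window constraint at $(i,t)$ allows at most one unit of vehicle flow to leave the node set $\{(i,s):s\in W_t\cap T_i\}$. Whenever it is imposed, we also add $t+\delta$ to $T_i$ and $t+\delta-\tau_i$ to $T_0$, ignoring points outside $[0,H]$.

**Lemma 1.** *Every plan with gap at least $\delta$ yields an LBM solution with the same visit vector.*

*Proof.* For a visit $[v,w]$ to $i$, let the vehicle leave the depot at $\lfloor v-\tau_i\rfloor_0$. It arrives by $\lfloor v\rfloor_i$ and waits until $\lfloor w\rfloor_i$. It is back by $\lfloor w+\tau_i\rfloor_0$, in time for its next rounded departure. Move each delivery from its time $s$ to $\lfloor s\rfloor_i$. The middle term of (1) is then the plan's inventory just before $t^+$, so (1) holds.

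Consider a window constraint at $(i,t)$. If $w<t$, the rounded visit leaves before $t$. If $v\ge t+\delta$, the two added points ensure that it departs from the depot no earlier than $t+\delta-\tau_i$ and arrives no earlier than $t+\delta$. So a rounded visit can meet $W_t$ only if $[v,w]$ meets $[t,t+\delta)$. At most one visit does so, because the gap is at least $\delta$. □

## 5 Feasibility Check Model (FCM)

A *pattern* $P$ consists of a visit vector $n$ and an arrangement of the visits $(i,k)$, $1\le k\le n_i$, into $m$ ordered lists, one per vehicle. The $k$th visit to $i$ has arrival time $v_{ik}$ and departure time $w_{ik}$. Let $e_{ik}$ be the time at which $i$ would run out if it received only its first $k$ visits, so that $e_{i0}=I_i^0/u_i$.

For a separation $\zeta$ and a storage surplus $\theta\ge0$, both measured in time, let $S(P,\zeta,\theta)$ be the linear system

$$
\begin{aligned}
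&\tau_i\le v_{ik}\le w_{ik}\le H-\tau_i, &&&\text{(2a)}\\
&w_{ik}+\tau_i+\tau_j\le v_{j\ell}, &&\text{if }(j,\ell)\text{ follows }(i,k)\text{ in a list}, &\text{(2b)}\\
&w_{i,k-1}+\zeta\le v_{ik}, &&\text{if }k\ge2, &\text{(2c)}\\
&e_{i,k-1}\le e_{ik}\le e_{i,k-1}+Q/u_i, &&&\text{(2d)}\\
&v_{ik}\le e_{i,k-1},\qquad H\le e_{i,n_i}, &&&\text{(2e)}\\
&e_{ik}\le w_{ik}+C_i/u_i+\theta. &&&\text{(2f)}
\end{aligned}
$$

Given $n$, the FCM computes the largest $\zeta$ for which $S(P,\zeta,0)$ is solvable for some pattern $P$ with visit vector $n$. We call this value $\zeta^*(n)$, and allow it to be $\pm\infty$.

This is model (19) of Lagos et al. (2022), whose inventory and delivery variables are $u_i(e_{i,k-1}-v_{ik})$ and $u_i(e_{ik}-e_{i,k-1})$. They also require $v_{ik}=w_{ik}$ when $C_i\ge Q$. That does not change $\zeta^*(n)$, since such a visit can be shrunk to the instant $\max\{v_{ik},\,e_{ik}-C_i/u_i\}$.

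**Lemma 2.** *A plan with visit vector $n$ exists if and only if $\zeta^*(n)>0$.*

*Proof.* A plan satisfies (2) with $\theta=0$ and any $\zeta$ up to its gap. Conversely, take a solution with $\theta=0$ and $\zeta>0$. By (2a)–(2d), the times $v_{ik},w_{ik}$ and the loads $u_i(e_{ik}-e_{i,k-1})$ give valid trips with disjoint visits.

Let each vehicle deliver as much of its load as fits on arrival, every $C_i/u_i$ time units during its stay, and on departure. After a delivery at time $s$, the stock lasts until $\min\{e_{ik},\,s+C_i/u_i\}$. By (2f), the whole load is delivered by time $w_{ik}$. By (2e), the customer never runs out. □

The next lemma replaces the limit argument of Lagos et al. (2022).

**Lemma 3.** *For each $\zeta\ge0$ there is an $\bar\epsilon(\zeta)>0$ such that, for every pattern $P$, if $S(P,\zeta,\epsilon)$ is solvable for some $0\le\epsilon<\bar\epsilon(\zeta)$, then $S(P,\zeta,0)$ is solvable.*

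*Proof.* Constraints (2a) and (2b) imply $n_i\le mH/(2\tau_i)$. Hence only finitely many patterns make $S(P,\zeta,\theta)$ solvable for some $\theta\ge0$. For each of them, minimizing $\theta\ge 0$ is a linear program, so the minimum is attained. Let $\bar\epsilon(\zeta)$ be the smallest positive minimum, or $1$ if there is none. □

## 6 Dynamic Discretization Discovery Algorithm (DDD) for the CIRP-OB

### 6.1 The Algorithm

The algorithm takes tolerances $\epsilon,\delta>0$. Steps 4–6 all examine the solution and the discretization of Step 2.

1. Choose an initial discretization.
2. Solve the LBM, and let $n$ be the visit vector of an optimal solution. Stop if the LBM is infeasible.
3. Solve the FCM. If $\zeta^*(n)>0$, return the plan given by Lemma 2.
4. *Travel times.* For each used travel arc between the depot and $i$ that starts at time $t$, add $t+\tau_i$ to the time points of its destination.
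5. *Storage.* For each customer node with $z_i(t)>C_i$ and $t^+-t>\epsilon$, add $(t+t^+)/2$ to $T_i$.
6. *Visits.* For each customer node $(i,t)$ whose window constraint is violated, impose that constraint and add its two time points.
7. If nothing was added, stop. Otherwise, go to Step 2.

The **original algorithm**, Algorithm 4 of Lagos et al. (2022), has $W_t=\{t\}$ and $\delta=\epsilon$. The **amended algorithm** has $W_t=[t,t+\delta)$, with $\delta$ chosen separately from $\epsilon$. There is no other difference.

We have made explicit three conventions that their proof also needs: vehicle flow is balanced at every node, no trip ends after $H$, and an iteration that adds a constraint is not the last. We omit the optional inequalities of their Sections 6.1–6.3, which their proof does not use.

### 6.2 Exactness

**Proposition 1.** *If $\delta$ and the travel times are rational, both algorithms end after finitely many iterations.*

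*Proof.* A midpoint added in Step 5 is more than $\epsilon/2$ away from every other midpoint added so far for that customer. Hence finitely many midpoints are added. After the last one, each new point differs from an existing point by an integer combination of $\delta$ and the $\tau_i$. These numbers are multiples of a common $g>0$. All points therefore lie in finitely many cosets of $g\mathbb Z$, which have finitely many elements in $[0,H]$. Finally, each node receives at most one window constraint. □

Call a feasible instance *degenerate* if some visit vector $n$ of cost at most OPT has $\zeta^*(n)=0$ exactly. Such a vector can be scheduled only if one visit begins at the instant when another visit to the same customer ends.

**Theorem 1.** *Consider a feasible CIRP-OB instance with rational travel times, and let $\gamma>0$ be the gap of an optimal plan. From any initial discretization, an optimal plan is returned after finitely many iterations by*

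*(a) the amended algorithm, for every rational $\delta\le\gamma$ and every $\epsilon<\bar\epsilon(\delta)$;*

*(b) the original algorithm, for every rational $\epsilon<\min\{\gamma,\bar\epsilon(0)\}$, provided the instance is not degenerate.*

*Proof.* Put $\zeta=\delta$ in case (a) and $\zeta=0$ in case (b). In both cases $\delta\le\gamma$. By Lemma 1, the LBM is always feasible and $n$ costs at most OPT, so any plan returned is optimal. By Proposition 1, it remains to rule out a stop in Step 7.

Suppose that such a stop occurs. We show that the last LBM solution satisfies $S(P,\zeta,\epsilon)$ for some pattern $P$ with visit vector $n$.

Step 4 added nothing, so every used travel arc has its true length. All used arcs thus point forward in time, and the vehicle flow splits into $m$ paths. Their stays at customers are visits satisfying (2a) and (2b).

Step 6 added nothing, so no window $W_t$ meets two visits to the same customer. These visits are therefore disjoint, and we number them in time order to obtain $P$. The window at $t=w_{i,k-1}$ gives (2c).

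Put $e_{ik}=(I_i^0+Y_i(w_{ik}))/u_i$. Product moves only with vehicles, so all deliveries occur during visits, and each visit delivers at most $Q$. This gives (2d). The lower bound in (1), at the predecessor of $v_{ik}$ and at $H$, gives (2e).

Step 5 added nothing, so at $t=w_{ik}$ either $z_i(t)\le C_i$ or $t^+-t\le\epsilon$. In both cases $u_i(e_{ik}-w_{ik})=z_i(t)\le C_i+u_i\epsilon$, which is (2f) with $\theta=\epsilon$.

Lemma 3 now gives $\zeta^*(n)\ge\zeta$. In case (a), this is positive. In case (b), it is nonnegative, and it is nonzero because the instance is not degenerate. Either way, Step 3 would have returned a plan, a contradiction. □

The proof is unaffected by further constraints in the LBM, provided they keep it feasible with optimal value at most OPT.

The following complement is not needed for Theorem 1. It gives explicit tolerances and shows that degeneracy requires a numerical coincidence in the data.

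**Proposition 2.** *Consider an instance as in Theorem 1, and let $R=\lceil mH/(2\min_i\tau_i)\rceil$.*

*(i) If the numbers $H$, $\tau_i$, $I_i^0/u_i$, $C_i/u_i$ and $Q/u_i$ are all integer multiples of $g>0$, then Theorem 1 applies with any rational $\epsilon<g/R^2$, taking $\delta=g/R$ in case (a).*

*(ii) If the instance is degenerate, these numbers satisfy a nontrivial homogeneous linear equation with integer coefficients of absolute value at most $6R+2$.*

The proof is in Appendix A.

## 7 An Instance on Which the Original Algorithm Fails

Let $m=2$, $H=8$ and $Q=6$, with any positive costs and the following customers.

| Customer | $\tau_i$ | $u_i$ | $I_i^0$ | $C_i$ |
|---|---|---|---|---|
| 1 and 2 | 1 | 1 | 3 | 5 |
| 3 | 2 | 6 | 36 | 48 |

The initial discretization prescribed by Lagos et al. (2022, Section 8.4) has $I_i^0/u_i\in T_i$ and $I_i^0/u_i-\tau_i\in T_0$. Here this gives $3\in T_1\cap T_2$, $6\in T_3$ and $2,4\in T_0$.

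**Proposition 3.** *This instance is feasible. From any initial discretization containing these points, and for every $\epsilon>0$, the original algorithm with the LBM of Section 4 returns no plan.*

*Proof.* Write a delivery as (customer, time, quantity). The instance has a plan in which one vehicle makes $(1,1,3)$, $(2,3,5)$, $(3,6,6)$, and the other makes $(3,2,6)$, $(1,5,2)$.

The customers need $5$, $5$ and $12$ units, so every LBM solution has $n\ge(1,1,2)$. It suffices to show that no plan has $n=(1,1,2)$, but that the LBM always has a solution with this vector.

By (2e) and (2f), a single visit to customer 1 or 2 has $v\le3\le w$. Its vehicle is then away from time 2 to time 4, so these two visits use different vehicles. A trip to customer 3 takes at least four time units. Both such trips must therefore occupy $[4,8]$, and they meet at time 6. Hence no plan has $n=(1,1,2)$.

Now take any discretization containing the listed points, and let $p<3$ be the predecessor of $3$ in $T_1$. The first vehicle leaves the depot at time 0, waits at customer 1 until $p$, and delivers 5 units there. Without further waiting, it goes through the depot to customer 3, delivers 6 units by time $p+3<6$, and returns. The second vehicle makes the deliveries $(2,3,5)$ and $(3,6,6)$.

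For customers 1 and 2, the middle term of (1) is $3-t^+\in[0,3]$ before the delivery node. From that node on it is $8-t^+\in[0,5]$, since $t^+\ge3$. For customer 3, the initial stock lasts until time 6, all 12 units arrive by then, and the upper bound 48 cannot be exceeded. No customer node is used by two vehicles, so every constraint that Step 6 can impose is satisfied.

Thus Step 2 yields $n=(1,1,2)$ in every iteration, and Step 3 always rejects it. □

The example locates the gap in the earlier proof. That proof restores the true capacities through its Theorem 2, which concerns models that permit simultaneous visits. Here the surplus at customer 1, however small, is all that separates the two visits to customer 3. The amended algorithm enforces a fixed separation $\delta$, and $\epsilon$ is then chosen too small to provide it.

## 8 Discussion and Future Research

For rational travel times, exactness follows from rounding down one optimal plan, counting time points, and taking a minimum over finitely many linear programs. This covers all feasible instances for the amended algorithm and all nondegenerate ones for the original algorithm. The counterexample casts no doubt on the computational results of Lagos et al. (2022), where optimality is certified by matching bounds.

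We have not determined whether their optional inequalities remove every failure of the original algorithm. It would also be of interest to extend the argument to routes with several customers. Lemma 3 only requires finitely many patterns with linear constraints, so the main task would be to adapt the refinement steps.

## Appendix A - Mathematical Proofs

*Proof of Proposition 2.* After adding a variable for the time origin, every constraint in (2) has the form $x\le x'+\beta$. View it as an arc of weight $\beta$ from $x$ to $x'$. Such a system is solvable if and only if every simple cycle has nonnegative weight (Cormen et al. 2009, Theorem 24.9).

A pattern satisfying (2a) and (2b) has at most $R$ visits. Each simple cycle therefore has at most $3R+1$ arcs and weight $A+a\theta-b\zeta$. Here $0\le a,b\le R$ are integers, and $A$ is an integer combination of the listed numbers.

(i) We have $A\in g\mathbb Z$. For the pattern of an optimal plan, $A-b\zeta\ge0$ for some $\zeta>0$. Thus $A\ge0$, and $A\ge g$ whenever $b\ge1$. The system is then solvable with $\theta=0$ and $\zeta=\delta=g/R$. The construction in Lemma 2 gives an optimal plan with gap at least $\delta$.

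Next, suppose that $S(P,\zeta,\epsilon)$ is solvable with $\zeta\in\{0,\delta\}$ and $\epsilon<\delta/R$. For every cycle, $A-b\zeta$ is a multiple of $\delta$ exceeding $-\delta$, so it is nonnegative. Lemma 3 thus holds with $\bar\epsilon(\zeta)=\delta/R=g/R^2$.

(ii) If $\zeta^*(n)=0$, some pattern is solvable at $\theta=\zeta=0$ but not at $\theta=0$ and any $\zeta>0$. It therefore has a simple cycle with $A=0$ and $b\ge1$. This cycle passes through an arrival time variable.

The only arcs that enter an arrival or departure variable and involve no $\tau_i$ or $C_i$ come from $v_{ik}\le w_{ik}$ and (2c). These arcs run forward through one customer's visits and cannot close a cycle. Hence the cycle involves some $\tau_i$ or some $C_i/u_i$. The former occur only with negative signs and the latter only with positive signs, so the equation $A=0$ is nontrivial. Each arc contributes at most 2 in absolute value to any coefficient, which gives the bound $6R+2$. □
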